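# How far can inhibition suppress a sparse random network of Poisson neurons?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of spiking networks often replace fixed (quenched) random synapses by synapses that are redrawn at every spike (annealed). A recent theory of this kind predicts that the firing rate levels off at a positive value when recurrent inhibition becomes infinitely strong. We ask whether this residual activity is due to the synapses being random or to their being fixed. We consider Poisson neurons with constant drive and a continuous, nondecreasing hazard function that obeys a mild decay condition. Without delay, the annealed network falls silent, uniformly in its size. For the quenched network we take the sparse limit first. We prove that the rate of every stationary state tends to the rate of an uncoupled neuron times a number that depends only on the in-degree distribution. This number is $C^{-C/(C-1)}$ for fixed in-degree $C\ge2$, and $1/C$ for Erdős–Rényi networks with mean in-degree $C>e$. In both cases the network settles at the critical point where one switching event triggers one other on average. For Erdős–Rényi networks without delay, the same limit holds in long-time average for all i.i.d. initial potentials not exceeding the drive, including fully synchronous starts.

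## I. Introduction

Recurrent inhibition controls the activity of neural populations. In the balanced state, the inhibitory feedback cancels the external drive $\mu_0$, and the population rate is close to $\mu_0/|w|$, where $w<0$ is the coupling strength [1]. Taken literally, this formula says that strong enough inhibition silences a network.

Random connectivity changes this picture because different neurons receive different inputs. A common treatment is the annealed approximation [2,3], which keeps the instantaneous statistics of the connections and discards their persistence. Greven, Ranft and Schwalger [4] combined it with a Gaussian approximation for $N$ Poisson neurons with in-degree $C=pN$, time constant $\tau$ and maximal rate $r_{\rm m}$. For $w\to-\infty$ their theory gives a positive rate, the solution of

$$r_\infty=r_{\rm m}\,\Phi\Big(-\sqrt{2\tau Cr_\infty/(1-p)}\Big),\tag{1}$$

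where $\Phi$ is the normal distribution function. They report agreement with simulations of both the quenched and the annealed network. This suggests that the variance of the connectivity suffices to keep a network active. Quenched and annealed networks of non-leaky integrate-and-fire neurons also behaved almost identically in the simulations of Ref. [5].

Other work suggests that persistence matters. Simulated sparse inhibitory networks switch between episodes of firing and silence [6], and stronger inhibition can reactivate silent neurons [7]. The theory in Ref. [7] approximates the input by a Poisson process. There are exact results for the Boolean rule that a unit is on precisely when all its inputs are off. On Poisson trees this rule determines every unit if and only if the mean degree is at most $e$ [8,9]. Beyond the transition, synchronous updating produces an oscillation of period two [10]. To our knowledge, the strong-inhibition limit of the rate of quenched Poisson neurons has not been determined.

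In this paper we determine it in the sparse limit, with no Gaussian or Poisson approximation of the input. Let $\phi$ be the hazard function. The rate of every stationary state tends to $\phi(\mu_0)C^{-C/(C-1)}$ for fixed in-degree $C\ge2$, and to $\phi(\mu_0)/C$ for Erdős–Rényi networks with $C>e$ (Theorem 1). Without delay, we also treat i.i.d. initial potentials that do not exceed $\mu_0$. We then obtain the exact rate for Erdős–Rényi networks and bounds for fixed in-degree $C\ge6$ (Theorem 2). In contrast, the rate of the annealed network without delay tends to zero (Theorem 3).

Section II defines the models. Section III derives the limiting rate, and Sec. IV analyzes its dependence on the in-degree, the initial condition and the persistence of the synapses. Section V concludes. The longer proofs are in the appendices.

## II. Microscopic models

### A. Quenched network model

As in Ref. [4], neuron $i$ fires with conditional intensity $\phi(h_i(t^-))$, where

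$$\tau\dot h_i=-h_i+\mu_0+\frac wC\sum_{j=1}^Na_{ij}\dot Z_j(t-d).\tag{2}$$

Here $\dot Z_j$ is the spike train of neuron $j$ and $d\ge0$ is the delay. The population rate is $r_N(t)=N^{-1}\sum_i\phi(h_i(t))$.

Each neuron independently draws an in-degree and chooses that many presynaptic neurons uniformly. As $N\to\infty$, the in-degree distribution tends to a law $(P_k)$ with generating function $G$ and finite mean $C=G'(1)$. We assume $P_0+P_1<1$, so that $G'$ is strictly increasing. Fixed in-degree gives $G(q)=q^C$, and Erdős–Rényi connectivity gives $G(q)=e^{-C(1-q)}$.

We measure time in units of $\tau$ and voltage in any fixed unit. **Throughout, $\phi\ge0$ is continuous and nondecreasing, and $\psi(y):=\phi(\mu_0-y)$ satisfies**

$$\lambda:=\psi(0)=\phi(\mu_0)>0,\qquad\int_0^\infty\psi(e^x)\,dx<\infty.\tag{3}$$

This covers the error function of Ref. [4], exponential hazards, and rectified linear hazards with suprathreshold drive.

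Put $T=\ln(|w|/C)$, so that strong inhibition means $T\to\infty$. We identify a spike train with its set of spike times. A presynaptic train $Z$ contributes $Y_Z(t-d)$ to the inhibition $I=\mu_0-h$, where

$$Y_Z(t)=\sum_{s\in Z,\ s<t}e^{T+s-t}.\tag{4}$$

One spike thus blocks its targets for a time of about $T$. Since $\psi(e^x)$ is monotone and integrable,

$$T\psi(e^{\delta T})\to0\quad\text{for every }\delta>0.\tag{5}$$

### B. Annealed network model

In the annealed network [4], each spike reaches each of the $N\ge C$ neurons independently with probability $C/N$. Everything else is unchanged.

### C. Sparse limit of the quenched network

When $N\to\infty$ at fixed $C$, the inputs of a neuron become independent copies of its output [11,12]. Let $\Pi$, the *noise* of the neuron, be a unit-rate Poisson process on $\mathbb R\times(0,\lambda]$. A *state* is a law of spike trains reproduced by the map

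$$Z=\{t:(t,u)\in\Pi,\ u\le\psi(I(t))\},\qquad I(t)=I^0(t)+\sum_{j=1}^{\kappa}Y_{Z_j}(t-d).\tag{6}$$

Here $\kappa$ has law $(P_k)$, the $Z_j$ have the law of $Z$, and all ingredients are independent. There are two kinds of states.

* A *stationary state* has $I^0=0$ and a shift-invariant law. These states do not depend on $d$, so we set $d=0$ when analyzing them.
* A *transient state* has $d=0$ and starts from i.i.d. potentials $h_i(0)\le\mu_0$ that are independent of the graph. Thus $I^0(t)=(\mu_0-h(0))e^{-t}$ for $t\ge0$. For $t<0$ we put $I^0=\infty$, with $\psi(\infty)=0$. The law of $h(0)$ is arbitrary and may depend on $w$.

The rate of a state is $r(t)=\langle\psi(I(t))\rangle$. Appendix A shows that stationary states exist for every $w$. It also shows that each initial law has a unique transient state, and that $r_N(t)\to r(t)$ in mean square.

We write long-time averages as

$$\overline f=\limsup_{t\to\infty}\frac1t\int_t^{2t}f(s)\,ds.$$

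The symbol $o(1)$ refers to $T\to\infty$ and is uniform over states. Estimates at a single time $t$ are meant for all sufficiently large $t$, so that $I^0$ is negligible. We often use that every train (6) is a subset of a Poisson train of rate $\lambda$.

## III. Derivation of the limiting rate

### A. Inhibition becomes all-or-none

Call a neuron *quiet* at time $t$ if it has no spike in $[t-T,t)$, and let $q(t)$ be the probability of this event.

**Lemma 1.** *Fix $\Lambda,\epsilon>0$. Outside an event whose probability has time average $o(1)$, either $Z$ is quiet at $t$ and $Y_Z\le\epsilon$ on $[t-\Lambda,t+\Lambda]$, or $Z$ is not quiet at $t$ and $Y_Z(t)\ge1/\epsilon$.*

*Proof.* Let $K>\max\{\Lambda,\ln(1/\epsilon)\}$. A spike in $[t-T+K,t)$ gives $Y_Z(t)\ge e^K$. If there is no spike in $[t-T-K,t+K]$, then $Y_Z$ is bounded on $[t-\Lambda,t+\Lambda]$ by the contribution of the older spikes, whose mean is at most $\lambda e^{\Lambda-K}$. All remaining times $t$ lie in spike-free intervals of length at least $T-K$, and they fill a length of at most $3K$ in each. The exceptional probability therefore has average at most $3K/(T-K)+\lambda e^{\Lambda-K}/\epsilon$. Let $T\to\infty$ and then $K\to\infty$. ∎

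For fixed $L,\epsilon>0$ define

$$g(t)=\sum_kkP_k\,\mathbb P\Big(I^0+\sum_{j=1}^{k-1}Y_{Z_j}\le\epsilon\ \text{ on }[t-2L,t+2L]\Big).\tag{7}$$

This is the mean number of synapses per neuron whose target is not inhibited by anything else. Truncate the in-degree, which is allowed because $C<\infty$, and apply Lemma 1 to each input. This gives

$$\overline{|r-\lambda G(q)|}=o(1),\qquad\overline{|g-G'(q)|}=o(1).\tag{8}$$

### B. Switching events cannot multiply

The following heuristic suggests the value of $q$. A fraction $q$ of the neurons is quiet, and a fraction $G(q)$ fires at rate $\lambda$. The remaining fraction $\nu=1-q-G(q)$ has stopped firing but still inhibits. When a neuron starts or ceases to inhibit, it switches $G'(q)$ targets on average. Either switching dies out and $\nu=0$, or it reproduces itself exactly and $G'(q)=1$.

The difficulty is to exclude states with $G'(q)>1$. In such a state, switching events might be extremely rare, or they might come in close pairs that cancel. The next result, proved in Appendix B, covers these possibilities.

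**Proposition 1.** *For every integer $n\ge1$ there are $L$, $\epsilon$ and $T_0$ such that every state with $T\ge T_0$ satisfies*

$$\overline{\ln g}\le\frac{\ln7}{2n}.\tag{9}$$

The proof follows three consecutive switching times along a path of $2n$ synapses. Each synapse exchanges "on" and "off", so the three times are displaced by nearly independent amounts with the same law. With probability close to $1/6$, neither of the two gaps between them shrinks. Well-separated switching events would therefore multiply without bound if $g$ were larger than (9) allows.

### C. Stationary states

**Theorem 1.** *Let*

$$q_*=\max\{q\in[0,1]:\ q+G(q)\le1,\ G'(q)\le1\},\qquad\nu_*=1-q_*-G(q_*).$$

*For every delay, and uniformly over the stationary states of the sparse limit,*

$$\lim_{w\to-\infty}r=r_*:=\phi(\mu_0)\,G(q_*).\tag{10}$$

*Moreover, the probability $v(s)$ of no spike in an interval of length $s$ satisfies*

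$$v(xT)\to1-G(q_*)-\nu_*x\qquad(0<x\le1).\tag{11}$$

*Proof.* The difference $v(s)-v(s+h)$ is the probability of a spike in $[-h,0)$ and none in $[0,s)$. It is nonincreasing in $s$, so $v$ is convex. Any sequence of stationary states with $T\to\infty$ thus has a subsequence along which $v(xT)$ converges for all $x>0$ to a convex function $\hat v(x)$. Write $q=\hat v(1)$ and $\nu=1-q-G(q)$. It suffices to identify every such limit.

Equations (8) and (9), for all $n$, give $G'(q)\le1$.

By Lemma 1, a neuron whose inputs are all quiet at time $0$ fires in $[0,xT]$, up to an event of probability $o(1)$. Hence $\hat v(0^+)\le1-G(q)$, and convexity yields

$$|\hat v'(1^-)|\le\hat v(0^+)-\hat v(1)\le\nu.\tag{12}$$

For the opposite bound, fix $0<\delta<1/2$ and put $s=(1-\delta)T$. By (5), only with probability $o(1)$ does a neuron fire in $[0,T]$ within time $s$ after an input spike. Any other spike in $[0,T]$ requires one of two events:

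* there is no input spike in $[-s,0)$;
* some input spike in $[-s,T-s)$ is followed by a gap of length at least $s$ in the pooled input.

The pooled input has void probability $G(v(\cdot))$, so the first event has probability $G(v(s))$. Each spike counted in the second event is followed by an interval of times $t$, of length $\delta T$, with input in $[t-\delta T,t)$ and none in $[t,t+s-\delta T)$. These intervals are disjoint. Such spikes therefore have rate at most $[G(v(s-\delta T))-G(v(s))]/(\delta T)$. In the limit,

$$1-q\le G(\hat v(1-\delta))+\frac{G(\hat v(1-2\delta))-G(\hat v(1-\delta))}{\delta}.$$

Letting $\delta\to0$ gives

$$\nu\le G'(q)\,|\hat v'(1^-)|.\tag{13}$$

Since $G'(q)\le1$, equality holds throughout (12) and (13). Thus $\hat v$ is linear on $(0,1]$ with slope $-\nu\le0$, and $\nu(1-G'(q))=0$. So $q$ satisfies both constraints that define $q_*$, one of them with equality. Both constraint functions are strictly increasing, and hence $q=q_*$. Equation (8) now gives (10). ∎

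## IV. Analysis of the strongly inhibited network

### A. Dependence on the in-degree

For fixed in-degree $C\ge2$, the equation $G'(q)=1$ gives $q=C^{-1/(C-1)}$. At this point $q+G(q)<1$, because $(1+1/C)^{C-1}<C$. For Erdős–Rényi networks, the two constraints on $\rho=G(q)$ read $\rho\le e^{-C\rho}$ and $C\rho\le1$. With the Lambert function $W$, we obtain

$$\frac{r_*}{\phi(\mu_0)}=\begin{cases}C^{-C/(C-1)},&\text{fixed in-degree }C\ge2,\\[2pt] 1/C,&\text{Erdős–Rényi, }C>e,\\[2pt] W(C)/C,&\text{Erdős–Rényi, }C\le e.\end{cases}\tag{14}$$

Although inhibition is subtractive in Eq. (2), its limiting effect is exactly divisive. The population transfer function is the single-neuron transfer function times a constant fixed by the wiring.

In the first two cases of (14), the network is critical, $G'(q_*)=1$, and no parameter has to be tuned. Interspike intervals longer than $s$ occur at rate $-v'(s)$. By (11) and convexity, this rate is $(\nu_*+o(1))/T$ at $s=xT$ for every $0<x<1$. Neurons thus alternate between bursts and long pauses. For Erdős–Rényi networks with $C>e$,

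$$\nu_*=(\ln C-1)/C.$$

For $C\le e$ we have $\nu_*=0$, and the activity pattern is frozen on the time scale $T$. The threshold $e$ and the frozen value $W(C)/C$ are those of Refs. [8,9]. The new result is the rate selected above the threshold.

### B. Dependence on the initial condition

Inhibitory networks can synchronize [3], so stationary states alone need not describe the long-time behavior. Without delay we can drop stationarity.

**Theorem 2.** *Let $d=0$ and $w\to-\infty$. The following hold uniformly over the transient states of the sparse limit.*

*(a) For Erdős–Rényi connectivity with any $C>0$, we have $\overline{|r-r_*|}\to0$.*

*(b) For fixed in-degree $C\ge6$, put $\theta=1-2(1+\ln C)/C>0$. Then*

$$\overline{(\theta\lambda/C-r)_+}\to0,\qquad\limsup_{w\to-\infty}\overline{\ln r}\le\ln r_*.$$

For $C=100$ and $\phi(\mu_0)=100$ Hz, part (b) gives a limiting floor of $0.888$ Hz and a geometric mean of at most $0.955$ Hz.

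The lower bounds come from the following result, proved in Appendix C.

**Proposition 2.** *Consider transient states, either in case (b), or in case (a) with $C>e$ and $\theta:=1$. Then $\overline{(\theta/C-G(q))_+}=o(1)$. Moreover, for fixed $L,\epsilon$ and large $T$, both $g(t)$ and $G'(q(t))$ exceed a positive constant independent of $T$.*

*Proof of Theorem 2.* Case (a) with $C\le e$ is treated in Appendix D. In the other cases, the logarithm is Lipschitz on the range of $g$ and $G'(q)$. Equations (8) and (9), for all $n$, then give

$$\overline{\ln G'(q)}\le o(1).\tag{15}$$

In case (a), $G'=CG$. By Proposition 2, the negative part of $\ln G'(q)$ has average $o(1)$. By (15), so does the positive part. Hence $\overline{|CG(q)-1|}=o(1)$, and (8) proves the claim.

In case (b), the floor follows from Proposition 2 and (8). Furthermore, $\lambda G(q)=r_*\,G'(q)^{C/(C-1)}$ is bounded away from zero, and

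$$\ln r\le\ln(\lambda G(q))+\frac{|r-\lambda G(q)|}{\lambda G(q)}.$$

Now apply (8) and (15). ∎

### C. Comparison with the annealed network

**Theorem 3.** *(a) For the annealed network with $d=0$, any $N\ge C$, any $T>0$ and any initial potentials $h_i(0)\le\mu_0$,*

$$\overline{\langle r_N^2\rangle}\le\frac{2\lambda}{CT}+\lambda\psi(e^{T/2}).\tag{16}$$

*(b) Let $r$ solve the annealed self-consistency equation $r=\langle\psi(Y_X(0))\rangle$, where $X$ is a Poisson train of rate $Cr$. Then $r\sim\ln T/(CT)$ as $T\to\infty$.*

*Proof.* (a) Call a neuron *free* if it has received no spike in the last $T/2$ time units, and let $f(t)$ be the free fraction. Then $r_N\le\lambda f+\psi(e^{T/2})$. Spikes reach free neurons at total rate $Nr_N\cdot Cf$. Each neuron can be hit while free at most once per time $T/2$, so $C\,\overline{\langle r_Nf\rangle}\le2/T$. Multiply the first inequality by $r_N$ and average.

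(b) Put $y=CrT$ and fix $0<\delta<1$. Distinguishing whether an input arrived in the last $(1-\delta)T$ time units, and using (5), gives
$$y\le C\lambda Te^{-(1-\delta)y}+o(1).$$
Inputs older than $(1+\delta)T$ are independent of the later ones and contribute a mean of at most $C\lambda e^{-\delta T}$. Hence
$$y\ge C(\lambda-o(1))Te^{-(1+\delta)y}.$$
Since $\delta$ is arbitrary, $y\sim\ln T$. ∎

In physical units, the rate in (b) is asymptotic to $\ln\ln|w|/(\tau C\ln|w|)$. Such a slow decay can look like a plateau over several decades of $w$.

Equation (1) is therefore not the limit of either microscopic network. The annealed limit is zero. The quenched sparse limit is proportional to $\phi(\mu_0)$ and independent of $\tau$, whereas Eq. (1) depends on $\tau$ and not on $\mu_0$. The numbers happen to be close for $C=100$, $\tau=20$ ms and $\phi(\mu_0)\approx r_{\rm m}=100$ Hz, the values used in Ref. [4]. There, Eq. (1) with $p\to0$ gives about $1.25$ Hz, and Eq. (14) gives $0.955$ Hz.

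## V. Conclusions

The activity that survives infinitely strong inhibition in the sparse limit is due to the persistence of the synapses. With fixed synapses, an active neuron keeps inhibiting the same targets, so its later spikes silence nobody new. With redrawn synapses, every spike finds new targets. The two networks have the same mean and variance of the connectivity, so no theory based on these two moments alone can describe both limits. This does not affect the use of the theory of Ref. [4] at moderate coupling, where single inputs are small.

Our quenched results take $N\to\infty$ before the long-time and strong-coupling limits. They do not describe the stationary law of a network of fixed size. Because $T$ grows only like $\ln|w|$, we expect the limit to be approached slowly. We have not proved that stationary states are unique or stable. For fixed in-degree we have only bounds on the rate of transient states, and nonstationary states with delay remain open.

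## Appendix A: Existence of states and the sparse limit

*Stationary states.* Consider the shift-invariant laws of trains that can be realized as subsets of a Poisson train of rate $\lambda$. They form a convex, weakly compact set that is preserved by (6).

The map (6) is continuous on this set. To see this, realize a convergent sequence of input laws by almost surely convergent trains. For each $t$, the inhibition $I(t)$ converges in probability, because spikes older than $K$ contribute a mean of at most $C\lambda e^{T-K}$. With a common noise $\Pi$, the outputs then agree with the limiting output on any bounded interval with probability tending to one. The Schauder–Tychonoff theorem provides a fixed point.

*Transient states.* A neuron at depth $m$ in the input tree can influence the root by time $t$ only if the path between them carries $m$ noise points at increasing times in $[0,t]$. On the Galton–Watson tree with offspring law $(P_k)$, the expected number of such chains is $(C\lambda t)^m/m!$, which tends to zero. Iterating (6) therefore defines a unique transient state.

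In the finite network, the depth-$m$ input neighborhoods of two given neurons can be coupled to two independent trees with probability tending to one. Letting $N\to\infty$ and then $m\to\infty$ gives $\langle r_N(t)\rangle\to r(t)$ and $\operatorname{var}r_N(t)\to0$. This is the usual local-convergence argument [12].

## Appendix B: Propagation of switching events

We prove Proposition 1. Fix $n$. The constants $\eta,K,\epsilon,L,T_0$ will be chosen in this order.

### 1. Switching times

For a set of times $A$, let $\ell(A)=\ln\sum_{s\in A}e^s$. Define

$$\alpha(\Pi,t)=\min\{s:(s,u)\in\Pi,\ u\le\psi(e^{t-s})\},\qquad\gamma(\Pi,t)=\ell(\{s<t:(s,u)\in\Pi\}).$$

Thus $\alpha$ is the first spike of a neuron released around time $t$, and $\gamma$ is the effective last spike of a neuron stopped at $t$. Both are almost surely finite, the first by (3).

We use two patterns of a train $Z$:

* $\mathrm{On}(a,b,c)$ means that $b\in Z$, that $\ell(Z\cap(-\infty,b))\le a-T$, and that $\ell(Z\cap[b,b+2L])\ge c-\eta$.
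* $\mathrm{Off}(a,b,c)$ means that $a\in Z$ and $b-\eta\le\ell(Z\cap(-\infty,c+T))\le b$.

A spike $b$ is an *onset* if $\mathrm{On}(b-L,b,b+L)$ holds. Two onsets of one train are more than $T$ apart.

Take independent noises $\Pi_1,\dots,\Pi_{2n}$ and put $(a_0,b_0,c_0)=(-L,0,L)$. Writing $(a,b,c)$ for the triple at step $k-1$, define

$$(a_k,b_k,c_k)=\begin{cases}\big(\alpha(\Pi_k,a),\ \gamma(\Pi_k,b),\ \alpha(\Pi_k,c+T)-T\big),&k\text{ odd},\\[2pt] \big(\gamma(\Pi_k,a)+T,\ \alpha(\Pi_k,b+T),\ \gamma(\Pi_k,c+T)\big),&k\text{ even}.\end{cases}\tag{B1}$$

We call the $6n$ time arguments in (B1) the *query times*. Those at step $k$ are independent of $\Pi_k$.

### 2. A good event for the noise

Call $t$ *regular* for $\Pi$ if the following conditions hold.

* (R1) No point $(s,u)$ has $\psi(e^{t-s+\eta})<u\le\psi(e^{t-s-\eta})$.
* (R2) Both $\alpha(\Pi,t)$ and $\gamma(\Pi,t)$ lie in $[t-K,t+K]$, and the points in $[t-K,t)$ alone have $\ell\ge\gamma(\Pi,t)-\eta$.
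* (R3) All points with $s\in[t-K,t)$ have $u\le\psi(2\epsilon)$.
* (R4) No point has $s=t$, and no point with $s\in(t,t+2L]$ has $u\le\psi(e^{T-2L})$.

The region in (R1) has area $2\eta\lambda$. Choose $\eta<1/2$ small, then $K$ large, then $\epsilon\le\eta e^{-K}$ small, so that (R1)–(R3) hold at all query times with probability at least $0.99$.

At a regular time $t$, conditions (R1) and (R2) have two consequences:

(∗) Every point with $u\le\psi(e^{t-s-\eta})$ has $s\ge\alpha(\Pi,t)$. The point at $s=\alpha(\Pi,t)$ is a spike whenever $I(s)\le e^{t-s}+\epsilon$.

The second statement uses $e^{t-s}+\epsilon\le e^{t-s+\eta}$.

Given the earlier noises, each increment in (B1) has the law of $\alpha(\Pi,0)$ or $\gamma(\Pi,0)$, apart from shifts by $T$. It can be approximated in probability by a function of the noise in a bounded neighborhood of its query time. As $L\to\infty$ with $T\ge4L$, the three query times of each step move apart in probability. The $6n$ increments therefore become independent, uniformly in $T\ge4L$.

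Each of the three displacements

$$a_{2n}-a_0-nT,\qquad b_{2n}-b_0-nT,\qquad c_{2n}-c_0-nT$$

is a sum of $n$ increments of type $\alpha$ and $n$ of type $\gamma$. They thus converge to three i.i.d. variables. The common law has no atoms, since $\alpha(\Pi,0)$ has a density. The probability that the displacements are in increasing order tends to $1/6$. This order means

$$a_{2n}\le b_{2n}-L,\qquad c_{2n}\ge b_{2n}+L.\tag{B2}$$

Choose $L\ge8nK$ so that (B2) has probability at least $0.16$. Then choose $T_0\ge4L$ so that, for $T\ge T_0$, condition (R4) holds at all query times with probability at least $0.995$.

Let $\mathcal G$ be the event that all query times are regular and (B2) holds. It depends only on the noises, and $\mathbb P(\mathcal G)\ge0.145>1/7$.

### 3. Transmission along a path

Consider a path of neurons $0\to1\to\dots\to2n$, where neuron $k\ge1$ has noise $\Pi_k$. Its *side inhibition* is all its inhibition except that from neuron $k-1$, including $I^0$. Put $B_k=\lfloor k/2\rfloor T+[-2L,2L]$.

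**Lemma 2.** *Suppose that $\mathcal G$ holds, that neuron $0$ has an onset at time $0$, and that the side inhibition of each neuron $k\ge1$ is at most $\epsilon$ on $B_k$. Then neuron $2n$ has an onset at $D:=b_{2n}$, and $|D-nT|\le L/4$. Moreover, the inhibition from neuron $k-1$ exceeds $\epsilon$ somewhere in $\lfloor k/2\rfloor T+[-L/2,L/2]$.*

*Proof.* By (R2), each of $a_k,b_k,c_k$ is within $kK\le L/4$ of its initial value plus $\lfloor k/2\rfloor T$. Hence $b_k-a_k$ and $c_k-b_k$ lie in $[L/2,3L/2]$. It also follows that all upper bounds on $I$ below are used inside $B_k$.

We show by induction that neuron $k$ has the pattern $\mathrm{On}(a_k,b_k,c_k)$ for even $k$, and $\mathrm{Off}(a_k,b_k,c_k)$ for odd $k$. Let $Y$ be the inhibition from neuron $k-1$.

*Odd $k$, with input pattern $\mathrm{On}(a,b,c)$.* For $t\le b$ we have $Y(t)\le e^{a-t}$. By (∗), $a_k$ is a spike. On $[b-K,b)$,
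$$I\le e^{K-L/2}+\epsilon\le2\epsilon,$$
provided $L$ was taken large enough, which we may assume. By (R3), every noise point in this interval is a spike.

On $(b,b+2L]$ we have $Y\ge e^{T-2L}$, so by (R4) there is no spike. For $t>b+2L$ we have $Y(t)\ge e^{c+T-t-\eta}$, so by (∗) there is no spike before $c_k+T$. The spikes before $c_k+T$ are thus noise points before $b$, and they include all those in $[b-K,b)$. Condition (R2) gives $\mathrm{Off}(a_k,b_k,c_k)$.

*Even $k$, with input pattern $\mathrm{Off}(a,b,c)$.* On $(a,b]$ we have $Y\ge e^{T-2L}$, so by (R4) there is no spike. The input has no spike in $(b,c+T)$, and therefore

$$e^{b+T-t-\eta}\le Y(t)\le e^{b+T-t}\qquad(b<t\le c+T).$$

By (∗), the first spike after $a$ is $b_k$. The earlier spikes are noise points before $a$, so they have $\ell\le\gamma(\Pi_k,a)=a_k-T$.

On $[c+T-K,c+T)$ we again have $I\le2\epsilon$, so every noise point there is a spike. This interval lies in $[b_k,b_k+2L]$. Condition (R2) gives $\mathrm{On}(a_k,b_k,c_k)$.

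By (B2), the final pattern makes $b_{2n}$ an onset. Lastly, $Y>\epsilon$ just after $b$ for odd $k$, and $Y(b+T)\ge e^{-\eta}>\epsilon$ for even $k$. ∎

### 4. Counting onsets

Let $\omega(t)\le\lambda$ be the mean density of onsets in a given state. At fixed $T$, both $\omega$ and $g$ are bounded away from zero for large $t$. Indeed, any fixed number of Poisson trains of rate $\lambda$ produce arbitrarily small inhibition on $[t-2L,t+2L]$ with a positive probability independent of $t$. The same then holds for the actual inputs, which proves the claim for $g$.

If $\psi(I)\ge\lambda/2$ on that interval, a noise point $(t,u)$ with $u\le\lambda/2$ is an onset under two further conditions. These are that $\gamma(\Pi,t)\le t-L-T$, and that $\Pi$ has a point in $[t+L,t+2L]\times(0,\lambda/2]$. They are independent of each other and of the inputs, and they have fixed positive probabilities. This proves the claim for $\omega$.

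Now iterate (6) to depth $2n$. Consider a path from depth $2n$ to the root, together with an onset $t$ of its first neuron. Call this pair *successful* if the hypotheses of Lemma 2 hold after shifting time by $t$.

Distinct successful pairs produce distinct onsets of the root. Suppose two of them, with onsets $t$ and $t'$, produce the same one. Then $|t-t'|\le L/2$. If the paths coincide, this forces $t=t'$. Otherwise they merge at some neuron $k$, where the second path is a side input of the first. By Lemma 2, this side input exceeds $\epsilon$ somewhere in $t+B_k$, a contradiction.

Along a path, the first train, the noises and the side inhibitions are independent. Summing over the choice of presynaptic neuron at each step gives the factor (7). Let $m(\cdot)=\mathbb P(\mathcal G,\ D\in\cdot)$. Then, for almost every $s$,

$$\omega(s)\ge\int m(dD)\,\omega(s-D)\prod_{k=1}^{2n}g\big(s-D+\lfloor k/2\rfloor T\big).$$

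The measure $m$ has bounded support and mass at least $1/7$. Take logarithms, apply Jensen's inequality to the normalized measure, and average over $s\in[t,2t]$. Since $\ln\omega$ and $\ln g$ are bounded, shifts change their averages by $O(1/t)$. The terms in $\ln\omega$ cancel, leaving $0\ge-\ln7+2n\,\overline{\ln g}$. ∎

## Appendix C: Lower bound for transient states

We prove Proposition 2. Call a neuron *leading* if it has fired and its last spike is more recent than every spike of its inputs. Let $x(t)$ be the probability of this event. Call a spike *opening* if the neuron was not leading just before it, and let $f_0(t)$ be the density of opening spikes. A neuron ceases to lead exactly when an input fires, so

$$\dot x=f_0-f_1-f_2.\tag{C1}$$

Here $f_1$ counts the losses caused by opening spikes of an input, and $f_2$ counts all other losses.

### 1. Losses caused by opening spikes

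Removing an input from a leading neuron leaves it leading. The modified neuron is independent of the removed input. Hence

$$f_1\le Cf_0\hat x,\tag{C2}$$

where $\hat x$ is the probability of leading for a neuron that has $k-1$ inputs with probability $kP_k/C$. We claim that

$$\theta\hat x\le x+o(1).\tag{C3}$$

For Erdős–Rényi networks, $\hat x=x$ exactly. Also $G'(q)\ge P_1>0$ and $g\ge P_1/2$, which gives the last assertion of Proposition 2 in this case.

For fixed in-degree, consider a window of length $3T/4$. Let $F(s)$ be the probability of firing in the window by time $s$, and let $F_{\rm end}$ be its final value. By (5), a neuron fires after an input spike in the same window only with probability $o(1)$. Therefore

$$F_{\rm end}-F(s)\le(1-F(s))^C+o(1).$$

The function $F$ is continuous. Choosing $F(s)=\ln C/C$, if this value is attained, gives $F_{\rm end}\le(1+\ln C)/C+o(1)$. A neuron is thus silent throughout a window of length $3T/2$ with probability at least $\theta-o(1)$. In particular $q\ge\theta-o(1)$ and $g\ge C\theta^{C-1}-o(1)$, which gives the last assertion of Proposition 2.

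Next, a neuron is unlikely to be leading with its last spike before $t-K$. To see this, condition on its inputs. Since the last input spike, or since time $0$ if there was none, $I(s)=I(t)e^{t-s}$. If $I(t)\ge e^{-K/2}$, a spike in this period before $t-K$ has probability at most $\int_{K/2}^\infty\psi(e^y)\,dy$. Otherwise, silence on $[t-K/4,t]$ has probability at most $\exp[-K\psi(e^{-K/4})/4]$. Both bounds vanish as $K\to\infty$.

Finally, add an independent input to a neuron with $C-1$ inputs. With probability at least $\theta-o(1)$, the new input is silent on $[t-3T/2,t]$. Its older spikes add an inhibition of mean at most $\lambda e^{K-T/2}$ on $[t-K,t]$. By uniform continuity of $\psi$, they remove a spike from this interval only with probability $o(1)$. Letting $T\to\infty$ and then $K\to\infty$ proves (C3).

### 2. Other losses are rare

In a loss counted by $f_2$, an input $j$ fires consecutive spikes at times $s<t$ and receives no input in between. The postsynaptic neuron fires in $(s,t)$.

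If $t-s\le T/2$, that postsynaptic spike occurs under an inhibition of at least $e^{T/2}$. Distinct losses correspond to distinct spikes of this kind.

If $t-s>T/2$, there are two possibilities. Either $j$ fired at $s$ under an inhibition of at least $e^{T/4}$. Or it stays silent on $[s+3T/8,s+T/2]$, although its intensity there is at least $\psi(e^{-T/8})\ge\lambda/2$.

Counting these events from time $0$ and using (5),

$$\overline{f_2}\le2\psi(e^{T/2})+2C\big[\psi(e^{T/4})+\lambda e^{-\lambda T/16}\big]=o(1/T).\tag{C4}$$

### 3. Recovery from low activity

Let $\rho_{\rm f}$ be the solution of $\rho=G(1-\rho)$. In both cases of Proposition 2 we have $G(1-1/C)>1/C$, so $c_0:=(\rho_{\rm f}-1/C)/2$ is positive.

Let $y$ be the probability of firing in $[t,t+2T]$. If no input fires in this window, the inhibition is negligible in its last quarter, and the neuron fires up to an event of probability $o(1)$. Thus $y\ge G(1-y)-o(1)$, and so $y\ge\rho_{\rm f}-o(1)$. A neuron that fires in the window is either leading at $t$ or fires an opening spike there. Consequently,

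$$\int_t^{t+2T}f_0\ge c_0\quad\text{whenever }x(t)\le1/C.\tag{C5}$$

Fix $\zeta>0$ and put $V=(\theta/C-\zeta-x)_+$. For large $T$, Eqs. (C1)–(C3) and $C/\theta\ge1$ give $\dot V\le-f_0V+f_2$ almost everywhere. By (C5),

$$V(t+2T)\le e^{-c_0}V(t)+\int_t^{t+2T}f_2.$$

Averaging and using (C4) gives $(1-e^{-c_0})\overline V\le2T\,\overline{f_2}=o(1)$. As $\zeta$ is arbitrary, $\overline{(\theta/C-x)_+}=o(1)$.

It remains to compare $x$ with $G(q)$. Given the inputs, a neuron with $I(t)\ge e^K$ is leading with probability at most $\int_K^\infty\psi(e^y)\,dy$. By Lemma 1, a neuron with a non-quiet input has $I(t)\ge e^K$, outside an event of average probability $o(1)$. Hence $\overline{(x-G(q))_+}=o(1)$, which completes the proof. ∎

## Appendix D: The frozen phase

We prove Theorem 2(a) for $C\le e$, using the recursion for games on trees [8,9]. Take any sequence of transient states with $T\to\infty$. Call a neuron *tonic* on an interval if every subinterval of length $T/2$ contains a spike. Define

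$$y=\inf_{m\ge1}\ \liminf_{T\to\infty}\ \liminf_{t\to\infty}\ \mathbb P\big(\text{tonic on }[t,t+mT]\big),$$

and define $z$ in the same way with "silent" in place of "tonic".

Two implications hold up to events of probability $o(1)$. A neuron whose inputs are all silent on $[t-2T,t+mT]$ is tonic on $[t,t+mT]$. By (5), a neuron with an input that is tonic on $[t-T,t+mT]$ is silent on $[t,t+mT]$. With $\Psi(\rho)=e^{-C\rho}$, they give $y\ge\Psi(1-z)$ and $1-z\le\Psi(y)$. Since $\Psi$ is decreasing,

$$y\ge\Psi(\Psi(y)),\qquad1-z\le\Psi(\Psi(1-z)).$$

The derivative of $\Psi\circ\Psi$ is $Cse^{-s}$ with $s=C\Psi(\rho)$. For $C\le e$ it is below one except at no more than one point. So $\Psi(\Psi(\rho))-\rho$ is strictly decreasing, and it vanishes at $\rho_{\rm f}=W(C)/C$. Hence $1-z\le\rho_{\rm f}\le y$.

Because $z-o(1)\le q(t)\le1-y+o(1)$ along the sequence, we obtain $q(t)=1-\rho_{\rm f}+o(1)$. Equation (8) gives $\overline{|r-\lambda\rho_{\rm f}|}\to0$. ∎
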